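\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cC}{\mathcal C}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cM}{\mathcal M}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cS}{\mathcal S}

\begin{document}
\title{\bf The Memory Cost of Standard Errors for ROOT-SGD and Averaged SGD in Online Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Online algorithms such as ROOT-SGD and averaged SGD estimate a $p$-dimensional parameter at the offline rate while storing $O(p)$ numbers.
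We show that their $p$ standard errors cannot be obtained in the same way, and we determine the price.
Suppose that an estimator reads $t$ samples $N$ times and keeps $m$ bits.
For well-conditioned quadratic losses, the minimax mean squared error for the diagonal entries of the asymptotic covariance is
\[
\frac1t\Big(1+\frac{p^2}{Nm}\Big)
\]
up to logarithmic factors, whenever $t$ and $m$ exceed a multiple of $p\log t$.
For general smooth strongly convex losses one adds $p^2/t^2$.
The lower bound holds in Gaussian linear regression, for every estimator, with access to Hessians and unlimited computation.
Thus the offline rate needs $\Omega(p^2)$ bits in one pass, and with nearly linear memory it needs nearly $p$ passes.
The proof bounds the Fisher information that a small memory can collect when the score depends on a nuisance matrix too large to store.
The upper bound is attained by a Hessian-free estimator whose memory can be set at any level from nearly linear to nearly quadratic.
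\end{abstract}

\section{Introduction}

Many statistical parameters are defined as the minimizer $\theta^*\in\R^p$ of a risk $F(\theta)=\E f(\theta;x)$.
When the i.i.d.\ samples $x_1,\dots,x_t$ are too numerous to store, $\theta^*$ is estimated online, for instance by averaged SGD (ASGD) \citep{polyak} or by ROOT-SGD \citep{root}.
Both algorithms keep $O(p)$ numbers, and both satisfy $\sqrt t(\widehat\theta_t-\theta^*)\stackrel d\to\mathcal N(0,\Sigma)$ for some unknown $\Sigma$.
To report a standard error next to each coordinate, one needs the diagonal of $\Sigma$.

For ROOT-SGD, \citet{luo} proposed two tools.
Their plug-in estimator converges at the rate $t^{-1/2}$, but it uses stochastic Hessians and maintains a $p^2\times p^2$ matrix.
Their random-scaling matrix is Hessian-free and cheap, but it comes with no rate.
This contrast raises two questions.
The standard errors are $p$ numbers, like the point estimate; can they be computed as cheaply, at full statistical accuracy?
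If not, is the missing resource the Hessian?

The answer to both questions is no.
For quadratic losses, an estimator with $N$ passes and $m$ bits of memory has optimal mean squared error
\begin{equation}\label{eq:law}
\frac1t\Big(1+\frac{p^2}{Nm}\Big)
\end{equation}
per diagonal entry, up to logarithmic factors.
Theorem~\ref{thm:lower} proves the lower bound for estimators that see the raw data.
Theorem~\ref{thm:upper} attains it with gradients alone.
Corollary~\ref{cor:minimax} gives the corresponding law for general smooth losses.

The loss in \eqref{eq:law} multiplies the leading term $1/t$, so a long warm-up does not remove it.
A one-pass estimator with about the memory of SGD needs nearly $p$ times as many samples as an offline estimator.
It cannot first learn an approximate Hessian and then correct it locally, because it has no room for the approximation.

\subsection{Existing Covariance Estimators and Memory Bounds}

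For ASGD with step sizes of order $i^{-a}$, \citet{chen} introduced plug-in and batch-mean estimators, and \citet{zhu} made the latter fully online with rate $t^{-(1-a)/4}$.
\citet{wei} improved the rate by bias reduction.
\citet{ni} identified $t^{-(1-a)/2}$ as the minimax rate for estimators that observe only the SGD trajectory; see also \citet{belomestny}.
These lower bounds restrict what is observed, and they already hold in dimension one.
Ours places no restriction on what is observed.

Random scaling \citep{lee,luo} gives valid intervals in $O(p)$ memory if only the diagonal is kept.
However, each diagonal entry converges in law to $\Sigma_{jj}$ times the integral of a squared Brownian bridge.
It is therefore not a consistent estimator of $\Sigma_{jj}$.

Memory--sample tradeoffs are known for parity learning \citep{raz}, nearly noiseless regression \citep{sharan}, and hidden-direction problems \citep{dudeja,pensia}.
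\citet{dagan} proved a multi-pass tradeoff, quadratic in $p$, for detecting one weakly correlated pair of coordinates.
Such a correlation changes only two diagonal entries of the inverse covariance, and only at second order, so that result does not yield \eqref{eq:law}.
Two recent papers are closer in spirit to ours.
\citet{wu} bound the Fisher information of a memory state in Gaussian mean estimation, where the resulting loss is logarithmic in the dimension.
The preprint \citet{entropy} determines the memory needed to estimate the entropy of a discrete distribution at the unrestricted rate.
We know of no earlier memory lower bound for standard errors.

Our proof borrows two ideas.
The first is to bound the Fisher information of a short message, as in \citet{barnes}.
The second comes from \citet{hadar}, who showed that $k$ exchanged bits carry $O(k)$ Fisher information about a Gaussian correlation, and who treated nonzero correlation by conditioning on a common Gaussian part.
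Our Lemma~\ref{lem:bilinear} is a second-moment version of their inequality.
A reduction to two parties is not enough here, since each party could estimate $\Sigma$ from its own half of the data.
The new step is a decomposition of the score into two-party bilinear forms, one involving the nuisance parameter and the others indexed by dyadic time scales.

\subsection{Overview of the Asymptotic Covariance}

After a burn-in period, ROOT-SGD with step size $\eta$ performs the updates
\[
v_i=\nabla f(\widehat\theta_{i-1};x_i)+\frac{i-1}{i}\big(v_{i-1}-\nabla f(\widehat\theta_{i-2};x_i)\big),
\qquad \widehat\theta_i=\widehat\theta_{i-1}-\eta v_i .
\]
Let $H=\nabla^2f(\theta^*;x)$, $A=\E H$ and $S=\E[\nabla f(\theta^*;x)\nabla f(\theta^*;x)^T]$.
Let $\Gamma$ solve
\begin{equation}\label{eq:lyap}
A\Gamma+\Gamma A-\eta\,\E[H\Gamma H]=S .
\end{equation}
The asymptotic covariance found by \citet{root} is
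\begin{equation}\label{eq:sigma}
\Sigma_\eta=A^{-1}\big(S+\eta\,\E[(H-A)\Gamma(H-A)]\big)A^{-1}=A^{-1}\Gamma+\Gamma A^{-1}-\eta\Gamma .
\end{equation}
The matrix $\Lambda$ of \citet{luo} equals $\eta\Gamma$.
At $\eta=0$ we obtain $\Sigma_0=A^{-1}SA^{-1}$, the covariance of ASGD and of the empirical risk minimizer.
We treat these targets together.
Our proofs use only the definitions \eqref{eq:lyap} and \eqref{eq:sigma}.

\subsection{Assumptions and Two Examples}

Fix constants $0<\gamma\le1/4$ and $K\ge13$ that do not depend on $p$.

\begin{assumption}[Strong convexity]\label{ass:sc}
The risk $F$ is $\gamma$-strongly convex, and $\|\theta^*\|\le K\sqrt p$.
\end{assumption}

\begin{assumption}[Directional moments]\label{ass:mom}
The loss $f(\cdot;x)$ is four times continuously differentiable. For every $\theta$ and all unit vectors $u_1,\dots,u_4$,
\[
\E\,|u_1^T\nabla f(\theta^*;x)|^4\le K^4,\qquad
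\E\,|\nabla^kf(\theta;x)[u_1,\dots,u_k]|^4\le K^4\quad(k=2,3,4).
\]
\end{assumption}

Let $\cF$ be the class of problems that satisfy both assumptions.
Let $\cQ\subset\cF$ consist of those in which $f(\cdot;x)$ is a quadratic polynomial.
Throughout, $\eta$ is known and
\begin{equation}\label{eq:alpha}
0\le\eta\le\alpha:=\frac{\gamma}{40K^2p}.
\end{equation}
The order $1/p$ is that of the largest stable step size in linear regression.
In this range \eqref{eq:lyap} has a unique solution (Lemma~\ref{lem:smooth}).

\paragraph{Gaussian Linear Regression.}
Let $x=(a,b)$ with $a\sim\mathcal N(0,A)$ and $b=a^T\theta^*+\epsilon$, where $\epsilon\sim\mathcal N(0,1)$ is independent of $a$.
Take $f(\theta;x)=\frac12(a^T\theta-b)^2$.
Let $\cG$ be the class of these problems with $\frac14I\preceq A\preceq4I$ and $\|\theta^*\|\le\sqrt p$.
Since $4\cdot105^{1/4}<13$, we have $\cG\subset\cQ$.
Here $\Sigma_0=A^{-1}$.

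\paragraph{Logistic Regression.}
Suppose that the one-dimensional projections of the covariates have bounded sixteenth moments.
The first four derivatives of the scalar logistic loss are bounded.
By H\"older's inequality, logistic regression with a fixed ridge penalty belongs to $\cF$ for some $\gamma$ and $K$ independent of $p$.

\medskip\noindent\textbf{Notations and Paper Organization.}
We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|Z\|_{L^k}=(\E\|Z\|^k)^{1/k}$.
The entrywise product is $\circ$, and $e_j$ is the $j$th basis vector.
The positive constants $c,C,C_0,p_0$ depend only on $\gamma$ and $K$.
Section~\ref{sec:lower} states the lower bounds, Section~\ref{sec:upper} presents the estimator, and Section~\ref{sec:disc} discusses what remains open.
All proofs are in the appendices.

\section{A Lower Bound for Every Estimator and Its Consequences}\label{sec:lower}

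In this section, we define estimators with limited memory and bound their risk from below.

\subsection{Estimators with Limited Memory}

An \emph{$(N,m)$-estimator} reads $x_1,\dots,x_t$ in this order, $N$ times.
Between two consecutive samples, and between passes, it keeps only a state in $\{0,1\}^m$.
The next state is any measurable function of the present state, the present sample, the position, the pass number, and a random string independent of the data.
The string is not charged to the memory.
The estimator may use the whole function $f(\cdot;x_i)$, including its Hessian.
Its output $T\in\R^p$ is a function of the last state and the string.
Online estimators are the case $N=1$.
For a class $\mathcal P$ of problems, define
\[
\mathcal R_{t,N,m}(\mathcal P)=\inf_{(N,m)\text{-estimators}}\ \sup_{\mathcal P}\ \frac1p\sum_{j=1}^p\E\big(T_j-(\Sigma_\eta)_{jj}\big)^2 .
\]

\subsection{The Lower Bound}

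Put $\lambda=1$ if $N=1$, and $\lambda=\log^2\big(e+p^2/(Nm)\big)$ if $N\ge2$.

\begin{theorem}[Memory cost of standard errors]\label{thm:lower}
Let $p\ge p_0$, $t\ge p$, $m\ge p$ and $N\ge1$.
For every $\eta\in[0,\alpha]$,
\begin{equation}\label{eq:lower}
\mathcal R_{t,N,m}(\cG)\ge\frac ct\Big(1+\frac{p^2}{\lambda Nm}\Big).
\end{equation}
Moreover, every $(N,m)$-estimator with a scalar output $T$ satisfies
\begin{equation}\label{eq:logdet}
\sup_{\cG}\E(T-\log\det\Sigma_0)^2\ge\frac{cp}t\Big(1+\frac{p^2}{\lambda Nm}\Big).
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:lower}.

\begin{remark}
A risk of order $1/t$ forces $Nm\gtrsim p^2$, with no logarithmic loss, because $x/\log^2(e+x)\to\infty$.
With $m=O(p\log t)$ it therefore takes $\Omega(p/\log t)$ passes.
On the same class, one pass and $O(p\log t)$ bits estimate every coordinate of $\theta^*$ with mean squared error $O(\log t/t)$ once $t\ge C_0p\log t$ (Lemma~\ref{lem:pilot}).
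\end{remark}

\begin{remark}
The bound \eqref{eq:logdet} shows that the cost is not caused by the size of the answer.
The single number $\log\det\Sigma_0$ determines the volume of the confidence ellipsoid.
Without a memory limit, its minimax risk is of order $p/t$ for $t\ge2p$ \citep{cai}.
That rate also requires $Nm\gtrsim p^2$.
\end{remark}

\begin{remark}
The mechanism is as follows.
The number $1/(A^{-1})_{jj}$ is the residual variance of the $j$th covariate given the others.
A new sample is fully informative about it only after the residual has been formed.
Forming all $p$ residuals takes about $p^2$ regression coefficients.
The proof shows that the estimator collects at most a fraction of order $\lambda Nm/p^2$ of the Fisher information, even if these coefficients are revealed after the last pass.
\end{remark}

For losses that are not quadratic, the Hessian depends on the unknown $\theta^*$.
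This produces one more term, which is unrelated to memory.

\begin{proposition}\label{prop:curv}
If $p\ge p_0$ and $t\ge p$, then $\mathcal R_{t,N,m}(\cF)\ge c\,p^2/t^2$ for all $N$, $m$ and $\eta\in[0,\alpha]$.
\end{proposition}

The proof, in Appendix~\ref{app:curv}, adapts the bump constructions used for smooth functionals by \citet{nemirovski} and \citet{koltchinskii}.

\section{A Hessian-free Estimator and Its Optimality}\label{sec:upper}

In this section, we construct an estimator that matches the lower bounds up to logarithmic factors.

\subsection{A Hessian-free Estimator with Adjustable Memory}

The matrix $\Sigma_\eta$ is the long-run covariance of a linear recursion with constant step size \citep{mou}.
We simulate $k$ pairs of such recursions, which we call probes.
They are driven by random signs, as in stochastic diagonal estimation \citep{bekas} and the online bootstrap \citep{fang}.
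Products with the Hessian are replaced by gradient differences, as in \citet{tli}.
Set
\[
n=\lfloor t/4\rfloor,\quad \beta=\frac{20\log t}{\gamma t},\quad L=\Big\lceil\frac{4\log t}{\alpha\gamma}\Big\rceil,\quad
J=\Big\lfloor\frac{t-2n}{2L}\Big\rfloor,\quad \delta=\sqrt{1-\eta/\alpha},\quad h=t^{-5}.
\]

\paragraph{Pilot Step.}
In the first pass, run SGD from $0$ with step size $\beta$ on $x_1,\dots,x_n$, and call the last iterate $\theta$.
Do the same on $x_{n+1},\dots,x_{2n}$ to obtain $\theta'$.
Later passes skip these samples.

\paragraph{Probing Step.}
In every pass, divide the next $2LJ$ samples into $J$ cycles of length $2L$.
Number the samples of a cycle by $i=1,\dots,2L$, and write $g_i=\nabla f(\theta;x_i)$ and $g_i'=\nabla f(\theta';x_i)$.
Each of the $k$ probes starts the cycle at $w_0=w_0'=0$.
It draws its own fresh independent uniform signs $\varepsilon_i,\chi_i$, and computes
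\begin{equation}\label{eq:probe}
\begin{aligned}
w_i&=w_{i-1}-\alpha(1+\delta\chi_i)\frac{\nabla f(\theta+hw_{i-1};x_i)-g_i}{h}+\alpha\varepsilon_ig_i\mathbf 1_{\{i\le L\}},\\
w_i'&=w_{i-1}'-\alpha(1-\delta\chi_i)\frac{\nabla f(\theta'+hw'_{i-1};x_i)-g_i'}{h}+\alpha\varepsilon_ig_i'\mathbf 1_{\{i\le L\}}.
\end{aligned}
\end{equation}
With $W=\sum_{i=1}^{2L}w_i$ and $W'=\sum_{i=1}^{2L}w_i'$, the contribution of this probe and cycle is
\begin{equation}\label{eq:Z}
Z=\frac1L\Big(W\circ W'+\delta^2\sum_{i=1}^{2L}w_i\circ w_i'\Big).
\end{equation}
The terms of $LZ$ are added, as they become available, to one accumulator in $\R^p$ shared by all probes.

The second half of a cycle injects no noise, which makes the truncation bias negligible.
The multipliers $1\pm\delta\chi_i$ have product $\eta/\alpha$.
They let the probes relax at the fast step size $\alpha$ while reproducing equation \eqref{eq:lyap} for the smaller value $\eta$, including $\eta=0$.

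\paragraph{Thresholding Step.}
The output $T$ is the average of the $NkJ$ vectors $Z$, with each entry clipped to $[0,3K^2/\gamma^2]$.
After each sample, every stored number is rounded to a multiple of $h$.
If a stored number ever exceeds $t^8$ in absolute value, the output is $0$.

\medskip
The estimator stores $(4k+3)p$ numbers of $O(\log t)$ bits each.
For each sample read, it uses at most $2k+2$ gradients and $O(kp)$ further arithmetic operations.

\subsection{Convergence and Optimality of the Estimator}

\begin{theorem}[Risk of the Hessian-free estimator]\label{thm:upper}
Let $t\ge p\ge2$, $t\ge C_0p\log t$, $Nk\le p$ and $\eta\in[0,\alpha]$.
For every problem in $\cF$,
\[
\max_{j\le p}\E\big(T_j-(\Sigma_\eta)_{jj}\big)^2\le C\,\frac{p\log t}{Nk\,t}+C\Big(\frac{p\log t}{t}\Big)^2 .
\]
For problems in $\cQ$, the second term can be omitted.
\end{theorem}

The proof is in Appendix~\ref{app:upper}.

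Given $m\ge C_0p\log t$ bits, there is room for $k_0=\lfloor m/(C_0p\log t)\rfloor$ probes.
Use $k=\min(k_0,p)$ of them and $\min(N,\lfloor p/k\rfloor)$ passes.
The product of these two numbers lies between $\frac12\min(Nk_0,p)$ and $p$.
Theorem~\ref{thm:lower}, Proposition~\ref{prop:curv} and Theorem~\ref{thm:upper} now give the following.

\begin{corollary}[Minimax risk]\label{cor:minimax}
Let $t\ge p\ge p_0$, $\min(t,m)\ge C_0p\log t$, $N\ge1$ and $\eta\in[0,\alpha]$. Define
\[
\varrho(\cG)=\varrho(\cQ)=\frac1t\Big(1+\frac{p^2}{Nm}\Big),\qquad
\varrho(\cF)=\frac1t\Big(1+\frac{p^2}{Nm}+\frac{p^2}t\Big).
\]
For each $\mathcal P\in\{\cG,\cQ,\cF\}$,
\[
c\,\lambda^{-1}\varrho(\mathcal P)\le\mathcal R_{t,N,m}(\mathcal P)\le C(\log t)^2\varrho(\mathcal P).
\]
\end{corollary}

\begin{remark}
With $N=k=1$, the estimator costs a constant multiple of ROOT-SGD itself, and its root mean squared error is $O(\sqrt{p\log t/t})$.
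By Theorem~\ref{thm:lower}, access to Hessians could improve this by at most a logarithmic factor at the same memory.
\end{remark}

\section{Discussion and Future Direction}\label{sec:disc}

We have determined, up to logarithmic factors, how accurately the standard errors of ROOT-SGD and ASGD can be estimated with a given memory and number of passes.
The two resources enter only through their product, and gradients are as useful as Hessians.
The result concerns the accuracy of the standard errors themselves.
It does not prevent asymptotically valid intervals in linear memory, for which consistency or random scaling is enough.

Three questions remain.
The first is to close the logarithmic gaps, and in particular to decide whether $\lambda$ can be removed for $N\ge2$.
The second is the dependence on the condition number, which we have held fixed.
The third is to identify structural conditions on $A$, such as sparsity of its inverse, under which subquadratic memory attains the offline rate.

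\begin{thebibliography}{99}\small
\bibitem[arXiv:2612.32352(2026)]{entropy} arXiv:2612.32352 (2026). Optimal sample complexity for streaming entropy estimation. Preprint.
\bibitem[Barnes et~al.(2020)]{barnes} Barnes, L.~P., Han, Y., and \"Ozg\"ur, A. (2020). Lower bounds for learning distributions under communication constraints via Fisher information. \emph{J. Mach. Learn. Res.}, 21.
\bibitem[Bekas et~al.(2007)]{bekas} Bekas, C., Kokiopoulou, E., and Saad, Y. (2007). An estimator for the diagonal of a matrix. \emph{Appl. Numer. Math.}, 57.
\bibitem[Belomestny et~al.(2026)]{belomestny} Belomestny, D., Naumov, A., and Samsonov, S. (2026). Lower bounds on inference complexity for Polyak--Ruppert averaged stochastic gradient descent. arXiv:2611.01155.
\bibitem[Cai et~al.(2015)]{cai} Cai, T.~T., Liang, T., and Zhou, H.~H. (2015). Law of log determinant of sample covariance matrix and optimal estimation of differential entropy for high-dimensional Gaussian distributions. \emph{J. Multivariate Anal.}, 137.
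\bibitem[Chen et~al.(2020)]{chen} Chen, X., Lee, J.~D., Tong, X.~T., and Zhang, Y. (2020). Statistical inference for model parameters in stochastic gradient descent. \emph{Ann. Statist.}, 48.
\bibitem[Dagan and Shamir(2018)]{dagan} Dagan, Y. and Shamir, O. (2018). Detecting correlations with little memory and communication. In \emph{COLT}.
\bibitem[Davidson and Szarek(2001)]{davidson} Davidson, K.~R. and Szarek, S.~J. (2001). Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, vol.~1.
\bibitem[Dudeja and Hsu(2024)]{dudeja} Dudeja, R. and Hsu, D. (2024). Statistical-computational trade-offs in tensor PCA and related problems via communication complexity. \emph{Ann. Statist.}, 52.
\bibitem[Fang et~al.(2018)]{fang} Fang, Y., Xu, J., and Yang, L. (2018). Online bootstrap confidence intervals for the stochastic gradient descent estimator. \emph{J. Mach. Learn. Res.}, 19.
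\bibitem[Gill and Levit(1995)]{gill} Gill, R.~D. and Levit, B.~Y. (1995). Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli}, 1.
\bibitem[Hadar et~al.(2019)]{hadar} Hadar, U., Liu, J., Polyanskiy, Y., and Shayevitz, O. (2019). Communication complexity of estimating correlations. In \emph{STOC}. arXiv:1901.09100.
\bibitem[Koltchinskii and Zhilova(2021)]{koltchinskii} Koltchinskii, V. and Zhilova, M. (2021). Efficient estimation of smooth functionals in Gaussian shift models. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 57.
\bibitem[Lee et~al.(2021)]{lee} Lee, S., Liao, Y., Seo, M.~H., and Shin, Y. (2021). Fast and robust online inference with stochastic gradient descent via random scaling. arXiv:2106.03156.
\bibitem[Li et~al.(2022)]{root} Li, C.~J., Mou, W., Wainwright, M., and Jordan, M. (2022). ROOT-SGD: Sharp nonasymptotics and asymptotic efficiency in a single algorithm. In \emph{COLT}.
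\bibitem[Li et~al.(2018)]{tli} Li, T., Kyrillidis, A., Liu, L., and Caramanis, C. (2018). Approximate Newton-based statistical inference using only stochastic gradients. arXiv:1805.08920.
\bibitem[Luo et~al.(2022)]{luo} Luo, Y., Huo, X., and Mei, Y. (2022). Covariance estimators for the ROOT-SGD algorithm in online learning. arXiv:2212.01259.
\bibitem[Mou et~al.(2020)]{mou} Mou, W., Li, C.~J., Wainwright, M.~J., Bartlett, P.~L., and Jordan, M.~I. (2020). On linear stochastic approximation: Fine-grained Polyak--Ruppert and non-asymptotic concentration. In \emph{COLT}.
\bibitem[Nemirovski(2000)]{nemirovski} Nemirovski, A. (2000). Topics in non-parametric statistics. In \emph{Lecture Notes in Mathematics} 1738. Springer.
\bibitem[Ni and Huo(2026)]{ni} Ni, Y. and Huo, X. (2026). Online covariance estimation in averaged SGD: Improved batch-means rates and minimax optimality via trajectory regression. arXiv:2604.10814.
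\bibitem[Pensia et~al.(2026)]{pensia} Pensia, A., Gupta, D., Verchand, K.~A., Sharan, V., and Vedantam, A. (2026). Memory-sample tradeoffs in high-dimensional statistics. arXiv:2612.42591.
\bibitem[Polyak and Juditsky(1992)]{polyak} Polyak, B.~T. and Juditsky, A.~B. (1992). Acceleration of stochastic approximation by averaging. \emph{SIAM J. Control Optim.}, 30.
\bibitem[Raz(2016)]{raz} Raz, R. (2016). Fast learning requires good memory: A time-space lower bound for parity learning. In \emph{FOCS}.
\bibitem[Sharan et~al.(2019)]{sharan} Sharan, V., Sidford, A., and Valiant, G. (2019). Memory-sample tradeoffs for linear regression with small error. In \emph{STOC}.
\bibitem[Wei et~al.(2026)]{wei} Wei, Z., Zhu, W., Lyu, J., and Wu, W.~B. (2026). Refining covariance matrix estimation in stochastic gradient descent through bias reduction. arXiv:2604.21203.
\bibitem[Wu et~al.(2026)]{wu} Wu, Z., Wang, Z., and Deng, M. (2026). The cost of working memory in streaming mean estimation. arXiv:2610.39540.
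\bibitem[Zhu et~al.(2023)]{zhu} Zhu, W., Chen, X., and Wu, W.~B. (2023). Online covariance matrix estimation in stochastic gradient descent. \emph{J. Amer. Statist. Assoc.}, 118.
\end{thebibliography}

\appendix

\section{Ancillary Lemmas and Proof for Theorem \ref{thm:lower}}\label{app:lower}

We first prove two general lemmas.
We then bound the Fisher information of the memory states in a particular regression model, and finally convert that bound into a risk bound.
Notation introduced in an appendix is local to it.

We use one standard fact \citep[Theorem II.13]{davidson}: an $n_1\times n_2$ matrix $G$ with i.i.d.\ standard normal entries satisfies
\begin{equation}\label{eq:DS}
P\big(\|G\|>\sqrt{n_1}+\sqrt{n_2}+u\big)\le e^{-u^2/2},\qquad u>0.
\end{equation}

\subsection{Lemmas}

\begin{lemma}[Bilinear forms and short transcripts]\label{lem:bilinear}
Let $\xi,\zeta$ be independent standard Gaussian vectors.
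Let $\Pi$ take at most $2^k$ values, and suppose that $\xi$ and $\zeta$ are conditionally independent given $\Pi$.
Then $\E\|\E[\zeta\mid\Pi]\|^2\le2k$, and every fixed matrix $B$ satisfies
\[
\E\big(\E[\xi^TB\zeta\mid\Pi,\xi]\big)^2\le16\,k\,\|B\|^2 .
\]
The first inequality does not involve $\xi$ and needs no conditional independence.
\end{lemma}

\begin{proof}
Put $V=\E[\xi\xi^T\mid\Pi]$, $\nu=\E[\zeta\mid\Pi]$ and $D=\Cov(\zeta\mid\Pi)$.
Let $(a_i,o_i)$ and $(b_j,o_j')$ be the eigenvalues and orthonormal eigenvectors of $V-I$ and $D-I$.
Let $\varphi(a)=a-\log(1+a)\ge0$ for $a>-1$.

Given $\Pi=\pi$, each of $\xi,\zeta$ has density at most $1/P(\Pi=\pi)$ with respect to the standard Gaussian law.
Hence each conditional relative entropy has expectation at most $k$.
Gaussian laws maximize entropy for given second moments, so these relative entropies are at least $\frac12\sum_i\varphi(a_i)$ and $\frac12\|\nu\|^2+\frac12\sum_j\varphi(b_j)$, respectively.
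Therefore
\begin{equation}\label{eq:ent}
\E\sum_i\varphi(a_i)\le2k,\qquad \E\Big[\|\nu\|^2+\sum_j\varphi(b_j)\Big]\le2k .
\end{equation}
This proves the first claim.

Independence, followed by conditional independence, gives
\[
0=\E\tr\big[B^T(\xi\xi^T-I)B(\zeta\zeta^T-I)\big]=\E\tr\big[B^T(V-I)B(\nu\nu^T+D-I)\big].
\]
Since $\E[\xi^TB\zeta\mid\Pi,\xi]=\xi^TB\nu$, the quantity to be bounded is
\begin{equation}\label{eq:ident}
\E[\nu^TB^TVB\nu]=\E\|B\nu\|^2+\E\sum_{i,j}(-a_ib_j)(o_i^TBo_j')^2 .
\end{equation}
We claim that $-ab\le4\varphi(a)+4\varphi(b)$ for $a,b>-1$.
By symmetry only $a>0>b$ needs checking.
If $a\le1$, then $\varphi(a)\ge a^2/4$, $\varphi(b)\ge b^2/2$ and $-ab\le(a^2+b^2)/2$.
If $a>1$, then $-ab\le a\le4\varphi(a)$ by convexity of $\varphi$.

Every row sum and column sum of the array $(o_i^TBo_j')^2$ is at most $\|B\|^2$.
So \eqref{eq:ident} is at most $\|B\|^2\,\E[\|\nu\|^2+4\sum_i\varphi(a_i)+4\sum_j\varphi(b_j)]$, and \eqref{eq:ent} completes the proof.
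\end{proof}

Fix an $(N,m)$-estimator.
For a \emph{cut} $i\in\{0,\dots,t\}$, let $M_i\in\{0,1\}^{Nm}$ list the states held after the first $i$ samples of each of the $N$ passes.
For a set $\cC$ of cuts, let $M_\cC=(M_i)_{i\in\cC}$.
The next lemma is the usual rectangle property of communication protocols.

\begin{lemma}[Rectangle property]\label{lem:rect}
Fix the random string and cuts $\cC=\{i_0<\dots<i_n\}$.
Every event $\{M_\cC=\pi\}$ has the form $E_0\cap E_1\cap\dots\cap E_n$.
Here $E_0$ is a condition on the samples outside $(i_0,i_n]$.
For $l\ge1$, $E_l$ is a condition on the samples in $(i_{l-1},i_l]$ that depends on $\pi$ only through $\pi_{i_{l-1}}$ and $\pi_{i_l}$.

Consequently, if these $n+1$ groups of samples are functions of $n+1$ independent variables, then the variables remain independent given $M_\cC$.
For $l\ge1$, the conditional law of the $l$th variable is its original law conditioned on $E_l$.
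\end{lemma}

\begin{proof}
Let $E_l$ require, for every pass, that reading $(i_{l-1},i_l]$ from the state prescribed at cut $i_{l-1}$ leads to the state prescribed at cut $i_l$.
Let $E_0$ require that the initial state leads to the first prescribed state at $i_0$, and that each prescribed state at $i_n$ leads to the state prescribed at $i_0$ for the next pass, if there is one.
By induction along the computation, these conditions hold together exactly when $M_\cC=\pi$.
A product measure conditioned on a product set is again a product measure.
\end{proof}

\subsection{The Fisher Information of the Memory}

Let $q=\lfloor p/2\rfloor$, $r\in[\frac18,\frac14]^q$ and $\tau_j=(1-r_j^2)^{1/2}$.
Let $U$ be a $q\times q$ matrix with i.i.d.\ standard normal entries and rows $u_j^T$.
Let $s_i,z_i$ be independent $\mathcal N(0,I_q)$ vectors, independent of $U$.
The $i$th covariate vector is $a_i=(s_i,y_i)$, where
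\begin{equation}\label{eq:model}
y_{ij}=r_j\,u_j^Ts_i/\sqrt q+\tau_jz_{ij},\qquad j=1,\dots,q .
\end{equation}
If $p$ is odd, append an independent standard normal coordinate.
Take $\theta^*=0$, so that the responses are independent noise.
Given $(r,U)$, the samples are i.i.d.\ from a Gaussian regression model.

Let $\cS$ be the $\sigma$-field generated by the random string, all $s_i$, the responses and the appended coordinates.
Let $\cH$ be generated by $\cS$ and $U$.
Given $\cH$, the score for $r_j$ is $\ell_j=\sum_{i=1}^t\ell_{ij}$, where
\begin{equation}\label{eq:score}
\ell_{ij}=\frac{z_{ij}\,u_j^Ts_i}{\tau_j\sqrt q}-\frac{r_j}{\tau_j^2}(z_{ij}^2-1).
\end{equation}
Put $\bar\ell=\E[\ell\mid M_t,\cH]\in\R^q$.

\begin{proposition}[Fisher information bound]\label{prop:fisher}
Let $t,m\ge q$.
For every fixed $r\in[\frac18,\frac14]^q$ and $\omega\in[-1,1]^q$,
\[
\E(\omega^T\bar\ell)^2\le C\,\mathcal I,\qquad\text{where }\ \mathcal I=\min\{tq,\ t\lambda Nm/q\}.
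\]
\end{proposition}

\begin{proof}
The $\ell_{ij}$ are uncorrelated and have bounded second moments, which gives the bound $Ctq$.
We prove the other bound in five steps.

For a set $\cC$ of cuts and a random variable $R$, write $|R|_\cC=\|\E[R\mid M_\cC,\cH]\|_{L^2}$.
This seminorm increases with $\cC$ and is at most $\|R\|_{L^2}$.
Suppose that $R_1,R_2,\dots$ are centered given $\cH$, and that given $\cH$ they are functions of the $z_i$ in disjoint intervals with endpoints in $\cC$.
Let $\cC_l$ consist of the cuts of $\cC$ inside or at the ends of the $l$th interval.
Then
\begin{equation}\label{eq:pyth}
\Big|\sum_lR_l\Big|_\cC^2=\sum_l|R_l|_{\cC_l}^2 .
\end{equation}
Indeed, by Lemma~\ref{lem:rect} the $R_l$ are independent given $(M_\cC,\cH)$.
Each cross term therefore equals $\E[R_lR_{l'}]=0$.
The same lemma gives $\E[R_l\mid M_\cC,\cH]=\E[R_l\mid M_{\cC_l},\cH]$.

\medskip\noindent\textbf{Step 1: Blocks and a decomposition of the score.}
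Let $d$ be the power of two with $q/2<d\le q$.
After adding fewer than $d$ samples that the estimator ignores, we may assume that $d$ divides $t$.
Apply \eqref{eq:pyth} with cuts at all multiples of $d$.
There are at most $4t/q$ blocks, so it suffices to prove, for each block, that
\begin{equation}\label{eq:block}
|R|_{\cC}^2\le C\lambda Nm .
\end{equation}
Here $\cC$ now denotes the two cuts bounding the block, and $R$ is the sum of $\omega_j\ell_{ij}$ over all $j$ and all $i$ in the block.

Relabel the samples of the block as $1,\dots,d$, so that $\cC=\{0,d\}$.
The states $M_0$ may depend on the samples that precede the block.
Let $X\in\R^{d\times q}$ have rows $s_i^T/\sqrt q$, and let $G=XX^T$.
By \eqref{eq:DS}, every fixed moment of $\|X\|$ is bounded by a constant.
Write $y^j,z^j\in\R^d$ for the vectors $(y_{ij})_i$ and $(z_{ij})_i$, so that $y^j=r_jXu_j+\tau_jz^j$.
Put $c_j=\omega_jr_j/\tau_j^2$, and note that $|c_j|\le1/2$.
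Adding and subtracting $(z^j)^TGz^j-\tr G$ in \eqref{eq:score} gives $R=R_1+R_2+R_3$, where
\begin{align*}
R_1&=\sum_j\omega_j\Big[\frac{(z^j)^TXu_j}{\tau_j}-\frac{r_j}{\tau_j^2}\big((z^j)^TGz^j-\tr G\big)\Big],\\
R_2&=\sum_jc_j\sum_i(G_{ii}-1)(z_{ij}^2-1),\qquad
R_3=2\sum_jc_j\sum_{i<i'}G_{ii'}z_{ij}z_{i'j}.
\end{align*}
Since $\E(G_{ii}-1)^2=2/q$, we have $|R_2|_\cC^2\le\E R_2^2\le d\le Nm$.

\medskip\noindent\textbf{Step 2: $R_1$ is the projection of a bilinear form.}
Condition on $\cS$.
The pairs $V_j=(u_j,y^j)$ are independent centered Gaussian vectors.
The precision matrix $\Omega_j$ of $V_j$ has quadratic form
\[
\|u\|^2+\tau_j^{-2}\|y-r_jXu\|^2\le(3+\|X\|^2)(\|u\|^2+\|y\|^2).
\]
Thus $\Cov(V_j)\succeq\kappa I$ with $\kappa=(3+\|X\|^2)^{-1}$.
On an enlarged probability space we can write
\[
V_j=V_j^0+\sqrt\kappa\,(\xi_j,\zeta_j).
\]
Here $\xi_j\sim\mathcal N(0,I_q)$, $\zeta_j\sim\mathcal N(0,I_d)$, and $V_j^0$ is centered Gaussian.
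All these vectors are independent of each other and of $z_{\rm out}$, the noise vectors $z_i$ outside the block.

Given $V_j$, the vector $(\xi_j,\zeta_j)$ has mean $\sqrt\kappa\,\Omega_jV_j$ and covariance $I-\kappa\Omega_j$.
We have $\Omega_jV_j=(u_j-r_jX^Tz^j/\tau_j,\ z^j/\tau_j)$, and the $(y,u)$ block of $\Omega_j$ is $-r_jX/\tau_j^2$.
It follows that
\[
\kappa^{-1}\E[\zeta_j^TX\xi_j\mid V_j]=\frac{(z^j)^TXu_j}{\tau_j}-\frac{r_j}{\tau_j^2}(z^j)^TGz^j+\frac{r_j}{\tau_j^2}\tr G .
\]
Hence $R_1=\E[\widetilde R\mid V,z_{\rm out},\cS]$, where $\widetilde R=\kappa^{-1}\sum_j\omega_j\zeta_j^TX\xi_j$.

\medskip\noindent\textbf{Step 3: The bound for $R_1$.}
Both $U$ and $M_\cC$ are determined by $(V,z_{\rm out},\cS)$.
Therefore $\E[R_1\mid M_\cC,\cH]=\E[\widetilde R\mid M_\cC,\cH]$.
Also $U$ is determined by $(\xi,V^0,\cS)$, so Jensen's inequality gives
\[
|R_1|_\cC^2\le\E\big(\E[\widetilde R\mid M_\cC,\xi,V^0,\cS]\big)^2 .
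\]
Now condition on $(V^0,\cS)$.
The samples inside the block are functions of $\zeta$, and those outside are functions of $(\xi,z_{\rm out})$.
By Lemma~\ref{lem:rect}, $\xi$ and $\zeta$ remain independent given $M_\cC$.
The variable $M_\cC$ has $2Nm$ bits, and $\widetilde R$ is a bilinear form in $(\xi,\zeta)$ of operator norm at most $\|X\|/\kappa$.
Lemma~\ref{lem:bilinear} yields
\[
|R_1|_\cC^2\le32Nm\,\E\big[\|X\|^2(3+\|X\|^2)^2\big]\le CNm .
\]

\medskip\noindent\textbf{Step 4: The bound for $R_3$ with several passes.}
For $n\in\{1,2,4,\dots,d/2\}$, divide the block into $d/(2n)$ intervals of length $2n$.
Divide each of them into halves $I$ and $I'$.
Every pair $i<i'$ belongs to exactly one of the resulting sets $I\times I'$.
Thus $R_3=\sum_nQ_n$, where $Q_n$ is the sum, over the $d/(2n)$ pairs $(I,I')$ of scale $n$, of
\[
Q_{II'}=2\sum_jc_j\,(z^j_I)^TX_IX_{I'}^Tz^j_{I'} .
\]
Subscripts denote restriction to the indicated rows.

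Let $O\in\R^{q\times n}$ be an orthonormal basis of the row space of $X_I$, chosen as a function of $X_I$.
Then $\|X_IX_{I'}^T\|\le\|X_I\|\,\|X_{I'}O\|$.
Given $X_I$, the matrix $\sqrt qX_{I'}O$ is $n\times n$ with i.i.d.\ standard normal entries.
By \eqref{eq:DS},
\[
\E\|X_IX_{I'}^T\|^2\le Cn/q .
\]
Let $\cC_{II'}$ be the three cuts bounding $I$ and $I'$.
Given $\cH$, the noise in $I$ and the noise in $I'$ are independent standard Gaussian vectors, and they remain independent given $M_{\cC_{II'}}$.
Lemma~\ref{lem:bilinear} and Jensen's inequality give $|Q_{II'}|^2_{\cC_{II'}}\le CNm\,n/q$.
Enlarge $\cC$ to all multiples of $n$ in the block and apply \eqref{eq:pyth}:
\[
|Q_n|_\cC^2\le\frac d{2n}\cdot CNm\,\frac nq\le CNm .
\]
On the other hand, $\E G_{ii'}^2=1/q$ for $i\ne i'$.
This gives $\E Q_{II'}^2\le n^2$, and hence $|Q_n|_\cC^2\le\E Q_n^2\le qn$.

Use the second bound for $n\le Nm/q$, where the square roots form a geometric series.
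Use the first bound for the remaining $O(\log(e+q^2/(Nm)))$ scales.
The triangle inequality gives
\[
|R_3|_\cC\le C\sqrt{Nm}\,\log\big(e+q^2/(Nm)\big).
\]
This proves \eqref{eq:block} for $N\ge2$.

\medskip\noindent\textbf{Step 5: The bound for $R_3$ with one pass.}
Let $N=1$.
Let $Z_{<i}$ and $X_{<i}$ have rows $z_l^T$ and $s_l^T/\sqrt q$ for $1\le l<i$.
Then
\[
R_3=\frac2{\sqrt q}\sum_{i=2}^dz_i^T\diag(c)\,Z_{<i}^TX_{<i}s_i .
\]
Put $\bar Z_i=\E[Z_{<i}\mid M_0,M_{i-1},\cH]$, and let $\bar R_3$ be the same sum with $Z_{<i}$ replaced by $\bar Z_i$.
Given $(M_0,M_{i-1},M_d,\cH)$, the matrix $Z_{<i}$ is independent of $z_i$ and has mean $\bar Z_i$, by Lemma~\ref{lem:rect}.
Therefore $|R_3|_\cC=|\bar R_3|_\cC$.

The same lemma shows that $\bar Z_i$ is determined by $M_0$, $M_{i-1}$, $U$, the random string, and samples preceding $i$.
With one pass, none of these involves the $i$th or any later sample.
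So the terms of $\bar R_3$ are martingale differences.
The first claim of Lemma~\ref{lem:bilinear} gives $\E[\|\bar Z_i\|_F^2\mid\cH]\le4m$, and
\[
\E\bar R_3^2=\frac4q\sum_{i=2}^d\E\|\diag(c)\bar Z_i^TX_{<i}\|_F^2\le\frac dq\cdot4m\,\E\|X\|^2\le Cm .
\]
This proves \eqref{eq:block} for $N=1$.
\end{proof}

\subsection{Proof for Theorem \ref{thm:lower}}

\begin{proof}
Let $\mathcal E=\{\|U\|\le3\sqrt q\}$.
By \eqref{eq:DS}, $P(\mathcal E)\ge1/2$.
On $\mathcal E$, the linear map $(s_i,z_i)\mapsto(s_i,y_i)$ in \eqref{eq:model} has norm at most $7/4$, and its inverse has norm at most $(7/4)\sqrt{16/15}<2$.
So the covariance $A=A(r,U)$ satisfies $\frac14I\preceq A\preceq4I$, and the problem belongs to $\cG$.

\medskip\noindent\textbf{The target.}
In this model $S=A$, and $\E[H\Gamma H]=2A\Gamma A+\tr(A\Gamma)A$ for symmetric $\Gamma$.
Substitution shows that \eqref{eq:lyap} is solved by $\Gamma=\frac\mu2(I-\eta A)^{-1}$, where
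\[
\mu=\Big(1-\frac\eta2\tr\big[A(I-\eta A)^{-1}\big]\Big)^{-1}\in[1,2].
\]
Consequently $\Sigma_\eta=\mu\big[A^{-1}+\frac\eta2(I-\eta A)^{-1}\big]$.
Let $\psi_j(r,U)=(\Sigma_\eta)_{q+j,q+j}$, and write $\partial_j=\partial/\partial r_j$.
By \eqref{eq:model}, $(A^{-1})_{q+j,q+j}=(1-r_j^2)^{-1}$, whose derivative is at least $2r_j\ge1/4$.
Only row and column $q+j$ of $A$ depend on $r_j$.
So $\partial_jA$ has rank at most two, and its norm is bounded on $\mathcal E$.
This gives $|\partial_j\mu|+\|\partial_j(I-\eta A)^{-1}\|\le C\eta$.
Since $\eta\le1/p$, for $p\ge p_0$ we obtain
\begin{equation}\label{eq:slope}
\partial_j\psi_j\ge1/8\qquad\text{on }\mathcal E .
\end{equation}

\medskip\noindent\textbf{From information to risk.}
We follow the proof of the van Trees inequality \citep{gill}.
Draw $r_1,\dots,r_q$ independently of each other and of $U$, from the density $\varpi\propto\sin^2(8\pi r)$ on $[\frac18,\frac14]$.
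The variables $\rho_j=\varpi'(r_j)/\varpi(r_j)$ are independent and centered, with bounded variance.
Truncating the outputs to the range of the target does not increase the risk, so we may assume that they are bounded.

For fixed $r$, we have $\partial_j\E[T_{q+j}\mid\cH]=\E[T_{q+j}\ell_j\mid\cH]=\E[T_{q+j}\bar\ell_j\mid\cH]$.
The last equality holds because $T$ is determined by $M_t$ and the random string.
Also $\E[\bar\ell_j\mid\cH]=0$.
Since $\varpi$ vanishes at both endpoints, integration by parts in $r_j$ gives
\begin{equation}\label{eq:vt}
\E\big[\mathbf 1_{\mathcal E}(T_{q+j}-\psi_j)(\bar\ell_j+\rho_j)\big]=\E[\mathbf 1_{\mathcal E}\,\partial_j\psi_j]\ge1/16 .
\end{equation}
Averaging Proposition~\ref{prop:fisher} over $\omega\in\{-1,1\}^q$ gives $\E\|\bar\ell\|^2\le C\mathcal I$.
Moreover $\E\|\rho\|^2\le Cq\le C\mathcal I$.
Sum \eqref{eq:vt} over $j$ and apply the Cauchy--Schwarz inequality:
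\[
\E\Big[\mathbf 1_{\mathcal E}\sum_{j\le q}(T_{q+j}-\psi_j)^2\Big]\ge\frac{cq^2}{\mathcal I}
=\frac{cq}t\max\Big\{1,\frac{q^2}{\lambda Nm}\Big\}.
\]
The left side is at most $p$ times the worst-case risk over $\cG$.
This proves \eqref{eq:lower}.

For \eqref{eq:logdet}, the target is $\psi=-\log\det A=-\sum_j\log(1-r_j^2)$, so $\partial_j\psi\ge1/4$.
The same integration by parts gives
\[
\E\Big[\mathbf 1_{\mathcal E}(T-\psi)\sum_j(\bar\ell_j+\rho_j)\Big]\ge q/8 .
\]
Proposition~\ref{prop:fisher} with $\omega=(1,\dots,1)$ bounds the second moment of the sum by $C\mathcal I$.
Hence the risk is at least $cq^2/\mathcal I$.
\end{proof}

\section{Proof for Proposition \ref{prop:curv}}\label{app:curv}

\begin{proof}
Put $\epsilon^2=p/(40t)\le1$ and $M=\lceil e^{p/20}\rceil$.
Draw $\mu_1,\dots,\mu_{2M}$ independently and uniformly from $\{\pm\epsilon/\sqrt p\}^p$.
Set $\sigma_l=1$ for $l\le M$ and $\sigma_l=-1$ otherwise.
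By Hoeffding's inequality, two given centers differ in fewer than $p/4$ coordinates with probability at most $e^{-p/8}$.
So all pairwise distances are at least $\epsilon$, except with probability at most $2M^2e^{-p/8}\le8e^{-p/40}$.

Let $\Lambda_l$ be the likelihood ratio of $\mathcal N(\mu_l,I)^{\otimes t}$ with respect to $P_0=\mathcal N(0,I)^{\otimes t}$.
Then $\E_0\Lambda_l^2=e^{t\epsilon^2}=e^{p/40}$.
The centers are i.i.d.\ and the signs sum to zero, so the average of $\E_0(M^{-1}\sum_l\sigma_l\Lambda_l)^2$ over the centers is at most $2e^{p/40}/M\le2e^{-p/40}$.
For $p\ge p_0$, we can therefore fix $\epsilon$-separated centers for which the uniform mixtures over $l\le M$ and over $l>M$ are within total variation $1/2$.

Let $\phi:\R\to\R$ be a fixed smooth function with $\phi(u)=u/2$ near $0$ and $\phi(u)=0$ for $u\ge1/8$.
The derivatives of $v\mapsto\phi(\|v\|^2)$ of order at most four are bounded, as multilinear forms, independently of $p$.
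Define
\[
f(\theta;x)=\tfrac12\|\theta\|^2-x^T\theta+c_1\epsilon^4\sum_l\sigma_l\,\phi\big(\|\theta-\mu_l\|^2/\epsilon^2\big).
\]
The bumps have disjoint supports.
For a small absolute constant $c_1>0$, the derivatives of the last term of orders two to four have norm at most $1/2$.

If $x\sim\mathcal N(\mu_l,I)$, then $\theta^*=\mu_l$, $S=I$ and $H=A=(1+\sigma_lc_1\epsilon^2)I$.
The problem belongs to $\cF$, and $\Sigma_\eta=(1+\sigma_lc_1\epsilon^2)^{-2}I$ by \eqref{eq:sigma}.
Each diagonal entry is constant within each mixture, and the two values differ by at least $c\epsilon^2$.
Le Cam's two-point inequality, applied to the mixtures, bounds the Bayes risk of each entry below by $c\epsilon^4$.
\end{proof}

\section{Ancillary Lemmas and Proof for Theorem \ref{thm:upper}}\label{app:upper}

We control the pilots, the dependence of the target on the pilots, and the mean and variance of one cycle.
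We then combine these bounds and account for finite differences and rounding.
We take $C_0$ large enough that $t\ge40$, $\beta\le\alpha$ and $4L\le t$.
Then $J\ge t/(8L)$ and $p\le L\le Cp\log t$.

\subsection{Lemmas}

Assumption~\ref{ass:mom} justifies differentiation under the expectations below, by uniform integrability.
It gives $\gamma I\preceq\nabla^2F\preceq KI$, and $\|u^T\nabla f(\theta;x)\|_{L^4}\le K(1+\|\theta-\theta^*\|)$ for unit $u$.
We also use the fact that $\|Y\|_{L^4}\le\sqrt p\max_j\|Y_j\|_{L^4}$ for a random vector $Y\in\R^p$.

\begin{lemma}[Fourth-moment contraction]\label{lem:contract}
If $\E[Y\mid X]=0$, then
\begin{equation}\label{eq:smoothnorm}
\|X+Y\|_{L^4}^2\le\|X\|_{L^4}^2+4\|Y\|_{L^4}^2 .
\end{equation}
Let $H$ be a random symmetric matrix with $\E H\succeq\gamma I$ and $\|u^THu'\|_{L^4}\le K$ for all unit $u,u'$.
Let $b\in[0,2]$ have mean one and be independent of $H$.
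Then every fixed $v$ satisfies
\begin{equation}\label{eq:contract}
\|(I-\alpha bH)v\|_{L^4}^2\le(1-\alpha\gamma)\|v\|^2 .
\end{equation}
\end{lemma}

\begin{proof}
In the expansion of $\E\|X+Y\|^4$, the term linear in $Y$ vanishes.
The rest is at most $\E[\|X\|^4+8\|X\|^2\|Y\|^2+3\|Y\|^4]$, and the Cauchy--Schwarz inequality gives \eqref{eq:smoothnorm}.
Apply it with $X=(I-\alpha\E H)v$ and $Y=\alpha(\E H-bH)v$.
The left side of \eqref{eq:contract} is then at most $[(1-\alpha\gamma)^2+36\alpha^2K^2p]\|v\|^2$.
Now use \eqref{eq:alpha}.
\end{proof}

\begin{lemma}[The pilots]\label{lem:pilot}
The errors $\Delta=\theta-\theta^*$ and $\Delta'=\theta'-\theta^*$, computed with rounding, are i.i.d.
They satisfy $\|\Delta\|_{L^4}^2\le C\beta p\le C$ and, for every fixed unit vector $u$,
\[
\|u^T\Delta\|_{L^2}\le C\sqrt\beta+C\beta p .
\]
On $\cQ$ the last term can be omitted.
\end{lemma}

\begin{proof}
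The two pilots use disjoint samples.
Let $\Delta_i$ be the error after $i$ steps. Then
\[
\Delta_i=\Delta_{i-1}-\beta\nabla F(\theta^*+\Delta_{i-1})-\beta\xi_i+o_i .
\]
Here $\|o_i\|\le h\sqrt p$ is the rounding error.
The noise $\xi_i$ is a martingale difference whose projections on unit vectors have conditional $L^4$ norm at most $2K(1+\|\Delta_{i-1}\|)$.
The first two terms together have norm at most $(1-\beta\gamma)\|\Delta_{i-1}\|$.
By \eqref{eq:smoothnorm} and $\beta\le\alpha$,
\[
\|\Delta_i\|_{L^4}\le\big[(1-\beta\gamma)\|\Delta_{i-1}\|_{L^4}^2+32\beta^2K^2p\big]^{1/2}+h\sqrt p .
\]
The square root is an increasing $1$-Lipschitz function of $\|\Delta_{i-1}\|_{L^4}$.
By induction,
\[
\|\Delta_i\|_{L^4}\le\big[(1-\beta\gamma)^iK^2p+32\beta K^2p/\gamma\big]^{1/2}+ih\sqrt p .
\]
Put $i_0=\lfloor t/8\rfloor$, so that $(1-\beta\gamma)^{i_0}\le t^{-2}$.
Then $\|\Delta_i\|_{L^4}^2\le C\beta p\le C$ for $i_0\le i\le n$.

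Next write $\nabla F(\theta^*+\Delta_{i-1})=A\Delta_{i-1}+\rho_i$.
We have $\|\rho_i\|\le K\|\Delta_{i-1}\|^2/2$, and $\rho_i=0$ on $\cQ$.
Unrolling the recursion gives
\[
u^T\Delta_n=u^T(I-\beta A)^{n-i_0}\Delta_{i_0}+\sum_{i=i_0+1}^nu^T(I-\beta A)^{n-i}(-\beta\xi_i-\beta\rho_i+o_i).
\]
Since $n-i_0\ge i_0$, the first term has $L^2$ norm at most $Ct^{-2}$.
The terms in $\xi_i$ are orthogonal and contribute at most $C\sqrt\beta$.
The terms in $\rho_i$ and $o_i$ contribute at most $C\beta p$ and $th\sqrt p$, respectively.
\end{proof}

For the next two lemmas, regard $\theta,\theta'$ as fixed.
Put $D=1+\|\Delta\|$ and $D'=1+\|\Delta'\|$.
From now on, write
\begin{gather*}
H=\nabla^2f(\theta;x),\quad H'=\nabla^2f(\theta';x),\quad A=\E H,\quad A'=\E H',\quad S=\E[\nabla f(\theta;x)\nabla f(\theta';x)^T],\\
\cM(B)=AB+BA'-\eta\E[HBH'],\qquad\Gamma=\cM^{-1}(S),\\
\sigma_j(\theta,\theta')=e_j^T\big(A^{-1}\Gamma+\Gamma(A')^{-1}-\eta\Gamma\big)e_j .
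\end{gather*}
Thus $\sigma_j(\theta^*,\theta^*)=(\Sigma_\eta)_{jj}$.

\begin{lemma}[Smoothness of the target]\label{lem:smooth}
The map $\cM$ is invertible, and $0\le(\Sigma_\eta)_{jj}\le3K^2/\gamma^2$.
There are vectors $a_j,a_j'$ of norm at most $C$, not depending on $\theta,\theta'$, such that
\[
\sigma_j(\theta,\theta')=(\Sigma_\eta)_{jj}+a_j^T\Delta+(a_j')^T\Delta'+\rho,\qquad|\rho|\le C(\|\Delta\|^2+\|\Delta'\|^2).
\]
On $\cQ$, we have $\rho=\Delta^TB_j\Delta'$ for a fixed matrix with $\|B_j\|\le C$.
\end{lemma}

\begin{proof}
Equip matrices with the operator norm.
The map $B\mapsto AB+BA'$ has inverse $B\mapsto\int_0^\infty e^{-sA}Be^{-sA'}ds$, of norm at most $1/(2\gamma)$.
For unit $u,u'$,
\begin{equation}\label{eq:opbound}
\eta\,|\E[u^THBH'u']|\le\eta\|B\|\,\|Hu\|_{L^2}\|H'u'\|_{L^2}\le\alpha K^2p\|B\|=\gamma\|B\|/40 .
\end{equation}
A Neumann series gives $\|\cM^{-1}\|\le1/\gamma$.
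Since $\|S\|\le K^2DD'$, we get $|\sigma_j|\le3K^2DD'/\gamma^2$.
At $\theta=\theta'=\theta^*$, every term of the series preserves positive semidefiniteness.
Hence $\Gamma\succeq0$ there, and $\Sigma_\eta\succeq0$ by \eqref{eq:sigma}.

On the set $\{D,D'\le2\}$, the first and second derivatives of $A$, $A'$ and $S$ along unit directions of $(\theta,\theta')$ have norm at most $C$, by Assumption~\ref{ass:mom} and the Cauchy--Schwarz inequality.
The same holds for $\cM$, because \eqref{eq:opbound} remains valid when $H$ or $H'$ is replaced by such a derivative.
The product and inverse rules now bound the gradient and Hessian of $\sigma_j$ by $C$ on this set.
Taylor's formula gives the expansion there.
Outside the set, $|\rho|\le CDD'\le C(\|\Delta\|^2+\|\Delta'\|^2)$.

On $\cQ$, the Hessians do not depend on $(\theta,\theta')$, and $S$ is affine in each argument.
So $\sigma_j$ is affine in each argument, which gives the last claim.
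\end{proof}

The \emph{ideal} probe is \eqref{eq:probe} without rounding, and with the difference quotients replaced by $H_iw_{i-1}$ and $H_i'w_{i-1}'$.
Here $H_i,H_i'$ denote $H,H'$ at $x_i$.
With $\Phi_i=I-\alpha(1+\delta\chi_i)H_i$ and $\Phi_i'=I-\alpha(1-\delta\chi_i)H_i'$, it reads
\[
w_i=\Phi_iw_{i-1}+\alpha\varepsilon_ig_i\mathbf 1_{\{i\le L\}},\qquad
w_i'=\Phi_i'w_{i-1}'+\alpha\varepsilon_ig_i'\mathbf 1_{\{i\le L\}} .
\]

\begin{lemma}[One ideal cycle]\label{lem:cycle}
Let $Z$ be given by \eqref{eq:Z} for an ideal probe, and let $\mathbf x=(x_1,\dots,x_{2L})$. Then
\[
|\E Z_j-\sigma_j(\theta,\theta')|\le\frac{CDD'}t,\qquad
\E Z_j^2\le C(DD')^2,\qquad
\Var\big(\E[Z_j\mid\mathbf x]\big)\le\frac{C(DD')^2}p .
\]
\end{lemma}

\begin{proof}
Every bound below for an unprimed quantity has a primed counterpart.
Lemma~\ref{lem:contract} gives $\|w_i\|_{L^4}^2\le(1-\alpha\gamma)\|w_{i-1}\|_{L^4}^2+4\alpha^2K^2pD^2\mathbf 1_{\{i\le L\}}$. Hence
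\begin{equation}\label{eq:w}
\|w_i\|_{L^4}\le D\,(1-\alpha\gamma)^{\max(i-L,0)/2}.
\end{equation}

\medskip\noindent\textbf{The mean.}
Continue the recursion for all $i\ge1$ on fresh samples, and let $V_i=\E[w_i(w_i')^T]$.
The series below converge absolutely by \eqref{eq:w}.
Because $(1+\delta\chi_i)(1-\delta\chi_i)=\eta/\alpha$ and $\varepsilon_i$ is centered,
\[
V_i=V_{i-1}-\alpha\cM(V_{i-1})+\alpha^2S\,\mathbf 1_{\{i\le L\}} .
\]
Summing over $i$ gives $\sum_iV_i=\alpha L\Gamma$.
For $l\ge0$, we have $\E[w_{i+l}(w_i')^T]=(I-\alpha A)^lV_i$ and $\E[w_i(w'_{i+l})^T]=V_i(I-\alpha A')^l$.
Therefore
\[
\E\Big[\sum_iw_i\sum_l(w_l')^T\Big]+\delta^2\sum_iV_i
=L\big(A^{-1}\Gamma+\Gamma(A')^{-1}-\alpha\Gamma\big)+L(\alpha-\eta)\Gamma .
\]
The $j$th diagonal entry of the right side is $L\sigma_j(\theta,\theta')$.
By \eqref{eq:w} and the choice of $L$, we have $\sum_{i\ge1}\|w_i\|_{L^4}\le CDL$ and $\sum_{i>2L}\|w_i\|_{L^4}\le CDp/t^2$.
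So stopping at $2L$ changes $\E Z_j$ by at most $CDD'/t$.

\medskip\noindent\textbf{The second moment.}
Define backward vectors by $v_{2L}=\alpha e_j$ and $v_{i-1}=\alpha e_j+\Phi_iv_i$.
Then $v_i=\alpha\sum_{l=i}^{2L}\Phi_{i+1}\cdots\Phi_le_j$ depends only on $(x_l,\chi_l)_{l>i}$.
By \eqref{eq:contract}, $\|v_i\|_{L^4}\le2/\gamma$.
The matrices $\Phi_l$ are symmetric, so
\[
W_j=\sum_{i\le L}\varepsilon_i\,v_i^Tg_i,\qquad
e_j^Tw_l=\alpha\sum_{i\le\min(l,L)}\varepsilon_i\,(\Phi_{i+1}\cdots\Phi_le_j)^Tg_i .
\]
In each term, $g_i$ is independent of the vector that multiplies it.
Repeated use of \eqref{eq:smoothnorm} gives $\|W_j\|_{L^4}^2\le CLD^2$ and $\|e_j^Tw_l\|_{L^4}^2\le C\alpha D^2$.
Thus the first part of $Z_j$ in \eqref{eq:Z} has $L^2$ norm at most $CDD'$.
The second part has $L^2$ norm at most $C\alpha DD'$.

\medskip\noindent\textbf{The variance of the conditional mean.}
Conditioning on $(\mathbf x,\chi)$ instead of $\mathbf x$ can only increase this variance.
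The second part of $Z_j$ contributes at most $C(\alpha DD')^2$.
For the first part,
\[
\E[W_jW_j'\mid\mathbf x,\chi]=Y:=\sum_{i\le L}Y_i,\qquad Y_i=(v_i^Tg_i)\big((v_i')^Tg_i'\big).
\]
Since $L\ge p$, it is enough to show that $\Var Y\le CL(DD')^2$.

Reveal the pairs $(x_i,\chi_i)$ in the order $i=2L,\dots,1$, and let $\mathcal B_i=\sigma((x_l,\chi_l):l\ge i)$.
Set $Y_i=0$ for $i>L$.
For $l\le i-1$, we can write $v_l=\Phi_{l+1}\cdots\Phi_{i-1}v_{i-1}+\tilde v_l$.
The matrix product and $\tilde v_l$ are independent of $\mathcal B_i$, and $\|\tilde v_l\|_{L^4}\le2/\gamma$.
Also $\E[Y_l\mid\mathcal B_{l+1}]=v_l^TSv_l'$ for $l\le L$.
It follows that
\[
\E[Y\mid\mathcal B_i]=\sum_{l\ge i}Y_l+\Psi_i(v_{i-1},v_{i-1}'),\qquad
\Psi_i(v,v')=v^TB_iv'+b_i^Tv+(b_i')^Tv'+\text{const},
\]
with deterministic coefficients.
By \eqref{eq:contract}, the index $l$ contributes at most $C\|S\|(1-\alpha\gamma)^{(i-1-l)/2}$ to each of $\|B_i\|$, $\|b_i\|$ and $\|b_i'\|$.
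These three norms are therefore at most $CDD'/\alpha$.

Put $\bar v=v_i+\alpha e_j$ and $\bar v'=v_i'+\alpha e_j$, which are $\mathcal B_{i+1}$-measurable.
The martingale increment $\E[Y\mid\mathcal B_i]-\E[Y\mid\mathcal B_{i+1}]$ is obtained by centering, given $\mathcal B_{i+1}$, the variable
\begin{align*}
Y_i+\Psi_i(v_{i-1},v'_{i-1})-\Psi_i(\bar v,\bar v')
={}&Y_i-\alpha(1+\delta\chi_i)(B_i\bar v'+b_i)^TH_iv_i\\
&-\alpha(1-\delta\chi_i)(B_i^T\bar v+b_i')^TH_i'v_i'+\alpha\eta\,(H_iv_i)^TB_iH_i'v_i' .
\end{align*}
Condition on $\mathcal B_{i+1}$ and use the directional bounds of Assumption~\ref{ass:mom}.
Each of the first three terms then has $L^2$ norm at most $CDD'$.
The last has $L^2$ norm at most $C\alpha^2p\|B_i\|\le CDD'$.
There are $2L$ orthogonal increments, so $\Var Y\le CL(DD')^2$.
\end{proof}

\subsection{Proof for Theorem \ref{thm:upper}}

\begin{proof}
\textbf{The ideal estimator.}
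Let $\bar Z$ be the average of all $NkJ$ ideal contributions, and condition on the pilots.
Different cycles use independent samples.
Given the samples of one cycle, its $Nk$ contributions are i.i.d.
By Lemma~\ref{lem:cycle} and $Nk\le p$,
\[
\E\big[(\bar Z_j-\sigma_j(\theta,\theta'))^2\mid\theta,\theta'\big]
\le C(DD')^2\Big[\frac1J\Big(\frac1p+\frac1{Nk}\Big)+\frac1{t^2}\Big]
\le C(DD')^2\,\frac{p\log t}{Nk\,t}.
\]
Lemma~\ref{lem:pilot} gives $\E(DD')^2\le C$.
Lemmas~\ref{lem:pilot} and \ref{lem:smooth} give
\[
\E\big(\sigma_j(\theta,\theta')-(\Sigma_\eta)_{jj}\big)^2\le C\beta+C(\beta p)^2 .
\]
On $\cQ$, independence of the pilots gives $\E(\Delta^TB_j\Delta')^2\le C\beta\,\E\|\Delta'\|^2\le C\beta$, so the last term is absent.
Since $\beta\le Cp\log t/(Nkt)$, the vector $\bar Z$ satisfies the claimed bound.
Clipping does not increase its error, by Lemma~\ref{lem:smooth}.

\medskip\noindent\textbf{Finite differences and rounding.}
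Ignore overflow for the moment.
Mark the computed quantities with hats, and couple them to the ideal ones through the same pilots, samples and signs.
Condition on the pilots.
The difference quotient in \eqref{eq:probe} equals $\bar H_i\widehat w_{i-1}$, where $\bar H_i=\int_0^1\nabla^2f(\theta+sh\widehat w_{i-1};x_i)\,ds$.
Given the past, $\bar H_i$ satisfies the hypotheses of Lemma~\ref{lem:contract}.
The proof of \eqref{eq:w}, with a rounding error of at most $h\sqrt p$ per step, gives $\|\widehat w_i\|_{L^4}\le2D$.

Given the past, $(\bar H_i-H_i)\widehat w_{i-1}$ has $L^2$ norm at most $hK\sqrt p\,\|\widehat w_{i-1}\|^2$.
Together with \eqref{eq:contract}, this yields
\[
\|\widehat w_i-w_i\|_{L^2}\le\|\widehat w_{i-1}-w_{i-1}\|_{L^2}+Ch\sqrt p\,D^2 .
\]
Hence $\|\widehat w_i-w_i\|_{L^2}\le Cht^{3/2}D^2$ and $\|\widehat W-W\|_{L^2}\le CLht^{3/2}D^2$.
The sums $W$ and $\widehat W$ have $L^2$ norm at most $CLD$.
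By the Cauchy--Schwarz inequality, $\E|\widehat Z_j-Z_j|\le Cht^{5/2}(DD')^2$.
Rounding the accumulator changes the final average by at most $Nth/(NkJL)\le8h$.
After averaging over the pilots, the computed and ideal outputs differ by at most $Ct^{-5/2}$ in $L^1$.
Both are clipped to a bounded interval, so their mean squared errors also differ by at most $Ct^{-5/2}$.

\medskip\noindent\textbf{Overflow.}
By the bounds above, every stored number has mean absolute value at most $CNkJL^2\le Ct^3$.
At most $Nt(4k+3)p\le7t^3$ numbers are stored during the whole run.
Markov's inequality and a union bound show that one of them exceeds $t^8$ with probability at most $Ct^{-2}$.
This event adds at most $Ct^{-2}$ to the risk, which completes the proof.
\end{proof}

\end{document}
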